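# Exact Step-Size Thresholds and a Memory–Stability Tradeoff for Pipeline Training with Delay Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous pipeline training saves memory by using different weights in the forward and backward passes. For a one-dimensional quadratic, the PipeMare analysis of Yang et al. finds the stable step sizes when this delay discrepancy is absent, and gives only an upper bound when it is present. We find the exact threshold with discrepancy for the class of all smooth, possibly nonconvex, objectives in any dimension. We then prove that PipeMare's one-buffer correction strictly enlarges the stable range, which Yang et al. observed numerically. Finally, let $L$ be the smoothness constant, $\tau$ the forward delay, $d$ the gap between the two delays, and $\Delta$ the sensitivity to discrepancy. We show that the best time-invariant linear correction with $k<d$ weight buffers has threshold

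$$\Big(1-O\big(\tfrac{\log^2k}{k}\big)\Big)\min\Big\{\frac2L\sin\frac{\pi}{4\tau+2},\ \frac2\Delta\sin\frac{(2k+1)\pi}{4d+2}\Big\},$$

uniformly in all other parameters.

## 1 Introduction

In a pipeline without bubbles, the weights change while a minibatch is in flight. PipeDream [1] stashes old weights so that both passes see the same values, at a memory cost that grows with the depth of the pipeline. PipeMare [2] drops the stash and approximates the old weights with one extra buffer.

The theory in [2] concerns $f(w)=\lambda w^2/2$. Its Lemma 1 shows that, without discrepancy, the stability threshold for the step size is $\frac2\lambda\sin\frac\pi{4\tau+2}$. Its Lemma 2 shows that, with discrepancy, some step size

$$\alpha\le\min\Big\{\frac{2}{\Delta d},\ \frac2\lambda\sin\frac\pi{4\tau+2}\Big\}\tag{1}$$

is unstable. This does not certify any step size as stable, and it does not apply to the corrected method. We therefore ask: *exactly which step sizes tolerate delay discrepancy, and how much does extra memory help?* Our results are as follows.

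- In Section 3.1, we replace (1) by a necessary and sufficient condition. It covers smooth nonconvex objectives in any dimension, with nonlinear and time-varying discrepancy (Theorem 1).
- In Section 3.2, we solve the one-dimensional model of [2] exactly. We prove that PipeMare's correction strictly helps, both in that model and for the general class (Theorem 2).
- In Section 3.3, we extend the obstruction (1) to every time-invariant linear correction with $k$ buffers. We construct corrections that match it asymptotically, including the constant (Theorem 3).

All proofs are in Appendix A.

### 1.1 Related Work

**Delayed gradients.** The scalar threshold without discrepancy goes back to Levin and May [3]. Kuruklis [4] found the stability region of $x_{t+1}=ax_t-bx_{t-\tau}$, which covers our Theorem 2(a) when the backward delay is zero. Convergence guarantees are known for steps up to $1/(20L(\tau+1))$ on convex quadratics [5], about $1/(10L\tau)$ on smooth objectives [6], and about $9/(10L\tau)$ under the Polyak–Łojasiewicz condition with large $\tau$ [7]. Gürbüzbalaban et al. [8] obtain acceleration under delay using an analytic frequency-domain certificate. The gradients in [5–8] have no discrepancy.

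**Inconsistent weights.** Xu et al. [9], Wu et al. [10], and Lee and Lee [11] give sufficient conditions for the convergence of pipelined methods whose two passes use different weights. We know of no earlier exact threshold with discrepancy beyond linear models, and no earlier bound on the step size that a given number of buffers can support.

**Control and approximation.** Our sufficient condition is a Popov-type argument in the framework of integral quadratic constraints [12, 13]. It uses a two-point inequality from [14]. Our unstable examples follow the idea of the complex stability radius [15]. The new step in Theorem 1 is to show that these two bounds coincide for all delays.

Bounding rational approximation errors by Hankel singular values is classical [16], and Glover, Lam and Partington [17] obtained optimal orders of approximation for delay systems. Theorem 3 needs the sharp constant, uniformly in the discrete delay. Its construction combines the resonator expansion of a delay (see [18]) with Carathéodory's theorem and a geometric partition in the spirit of Newman [19].

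## 2 Preliminaries

### 2.1 Model of Delay Discrepancy

As in the theory of [2], all weights share two integer delays $\tau_{\rm fwd}>\tau_{\rm bkwd}\ge0$. We write

$$\tau=\tau_{\rm fwd},\qquad d=\tau_{\rm fwd}-\tau_{\rm bkwd},\qquad T=\tau+\tfrac12,\qquad a_0=2\sin\frac{\pi}{4\tau+2}.$$

We use Lemma 1 of [2] in the following form [3]: the roots of $z^{\tau+1}-z^\tau+x$ all lie in the open unit disk if and only if $0<x<a_0$.

**Gradients.** Fix $L>0$ and $\Delta\ge0$. The objective $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient and a finite infimum $f_*$. With forward weights $x$ and backward weights $x'$, backpropagation returns

$$\nabla f_t(x,x')=\nabla f(x)+r_t(x,x')-\eta_t,\qquad |r_t(x,x')|\le\Delta|x-x'|.$$

The maps $r_t$ and the noise $\eta_t$ are otherwise arbitrary. The *scalar model* of [2] is the case $n=1$, $f(w)=\lambda w^2/2$ and $r_t(x,x')=\Delta(x-x')$.

**Updates.** Starting from $w_t=w_0$ for $t\le0$, we run

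$$w_{t+1}=w_t-\alpha\nabla f_t(w_{t-\tau},\tilde w_{t-\tau_{\rm bkwd}}),\qquad t\ge0.$$

Here $\tilde w_t$ is an estimate of $w_{t-d}$ that is available at time $t$. Without correction, $\tilde w_t=w_t$.

**Safety.** A step size $\alpha>0$ is *safe* if there is a constant $C$ such that

$$\sum_{t=0}^{N-1}|\nabla f(w_t)|^2\le C\Big(f(w_0)-f_*+\sum_{t=0}^{N-1}|\eta_t|^2\Big)\tag{2}$$

for all $n,f,(r_t),(\eta_t),w_0$ and $N$. Without noise, (2) gives $\nabla f(w_t)\to0$ and a dimension-free $O(1/N)$ bound on the mean squared gradient.

Decreasing $\alpha$ has the same effect as scaling down $f$, $r_t$ and $\eta_t$. The safe step sizes therefore form an interval starting at $0$. We call its supremum the *threshold*.

### 2.2 Correction Methods

A *correction* is a real rational function $K(z)=\sum_{j\ge0}K_jz^{-j}$ with $K(1)=1$ and all poles in the open unit disk. It sets $\tilde w_t=\sum_jK_jw_{t-j}$.

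Corrections of degree at most $k$ are exactly those that can be computed with $k$ weight-sized buffers, updated by fixed linear combinations of one another and the current weights.

| Method | $K(z)$ | Buffers |
|---|---|---|
| No correction | $1$ | $0$ |
| PipeMare (T2) | $\dfrac{1-\gamma z}{z-\gamma}$, with $\gamma=\dfrac{d-1}{d+1}$ | $1$ |
| Weight stashing | $z^{-d}$ | $d$ |

The second row is the rule $\tilde w_t=w_t-d\,m_t$, where $m_{t+1}=\gamma m_t+(1-\gamma)(w_{t+1}-w_t)$. This is T2 with the timing and decay rate analyzed in the appendix of [2].

## 3 Stability Under Delay Discrepancy

### 3.1 The exact threshold

**The problem.** In higher dimensions, the discrepancy error need not be parallel to the weight difference. On a general objective, the curvature also varies along the trajectory and can change sign. The scalar model captures neither effect.

**The theory.** It turns out that a planar quadratic with a rotated discrepancy error is already the worst case.

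**Theorem 1.** *Define $\alpha^\star$ by*

$$\frac1{\alpha^\star}=\max_\theta\frac{L\sin T\theta+\sqrt{4\Delta^2\sin^2(d\theta/2)-L^2\cos^2T\theta}}{2\sin(\theta/2)},\tag{3}$$

*where $\theta$ ranges over the points of $(0,\frac{\pi}{2\tau+1}]$ at which the radicand is nonnegative. Without correction, $\alpha$ is safe if and only if $\alpha<\alpha^\star$. For every $\alpha\ge\alpha^\star$, the bound (2) fails on a strongly convex quadratic in $\mathbb R^2$ with a fixed linear discrepancy. Moreover,*

$$\frac{1}{TL+d\Delta}\le\alpha^\star\le\frac{\pi/2}{TL+d\Delta}.\tag{4}$$

When $\Delta=0$, only the right endpoint is admissible in (3). Then $\alpha^\star=a_0/L$, the value in Lemma 1 of [2].

In backpropagation, the gradient of a layer depends on the backward weights of later layers only. Imposing this triangular structure does not raise the threshold (Appendix A.2).

**The technique.** Any step size below $1/(TL+d\Delta)$ is safe. By (4), this simple rule loses at most a factor $\pi/2$.

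### 3.2 Correction with one buffer

**The problem.** Yang et al. report that T2 enlarged the stable range of the scalar model in all their tests with $\Delta>0$. Those tests cover $\tau\le40$, and no proof is given.

**The theory.** Call the scalar model *stable* if all roots of its characteristic polynomial lie in the open unit disk.

**Theorem 2.** *Let $\lambda,\Delta>0$. Let $\theta_1$ be the unique solution in $(0,\frac\pi{2\tau+1})$ of $(\lambda+\Delta)\cos T\theta=\Delta\cos((T-d)\theta)$, and put*

$$\alpha_1=\frac{2\sin(\theta_1/2)\cos T\theta_1}{\Delta\sin d\theta_1}.$$

*(a) Without correction, the scalar model is stable if and only if $0<\alpha<\alpha_1$. Also, $\alpha_1<\min\{1/(\Delta d),\,a_0/\lambda\}$.*

*(b) With T2, the scalar model is stable on an interval $(0,\alpha_2)$ with $\alpha_2>\alpha_1$.*

*(c) For the class of all smooth objectives, the threshold of T2 is strictly larger than $\alpha^\star$.*

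In particular, the constant $2$ in the first term of (1) can be replaced by $1$.

### 3.3 Correction with $k$ buffers

**The problem.** One buffer helps, and $d$ buffers remove the discrepancy altogether. We now find what is possible in between.

**The theory.** For $\Delta>0$ and $0\le k<d$, put

$$\sigma_k=2\sin\frac{(2k+1)\pi}{4d+2},\qquad \Lambda_k=\min\Big\{\frac{a_0}{L},\frac{\sigma_k}{\Delta}\Big\}.$$

**Theorem 3.**

*(a) Every correction of degree at most $k$ has threshold at most $\Lambda_k$. Every larger step size fails on a strongly convex quadratic in $\mathbb R^2$ with a fixed linear discrepancy.*

*(b) There are absolute constants $C_0$ and $k_0$ with the following property. For $k_0\le k<d$, there is a correction of degree at most $k$, depending only on $k$ and $d$, whose threshold is at least*

$$\Big(1-C_0\frac{\log^2k}{k}\Big)\Lambda_k$$

*for all $L,\Delta>0$ and all $\tau\ge d$.*

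**The technique.** The correction in (b) reproduces the phase of $z^{-d}$ at frequencies below about $\pi k/d$. Its gain falls to zero at the edge of that band. Appendix A.7 gives the construction.

The bounds $\frac2\pi x\le\sin x\le x$ on $[0,\pi/2]$ give

$$\sigma_k\ge\tfrac4\pi\,k\,a_0.\tag{5}$$

So once $k\ge\Delta/L$, the bound $\Lambda_k$ equals $a_0/L$, the threshold of full weight stashing. The number of buffers needed to come within any fixed percentage of that threshold is thus $O(1+\Delta/L)$, however long the delay.

## 4 Conclusion

We found the exact step-size threshold under delay discrepancy, proved that PipeMare's correction raises it, and determined the asymptotically optimal threshold with $k$ buffers.

The results concern plain SGD with delays shared by all weights. Theorem 3 is a worst-case statement about time-invariant linear corrections of the backward weights. It does not constrain time-varying schemes, or methods that alter the forward weights or the update, such as [11, 20]. Its constants $C_0$ and $k_0$ are not optimized, and the best correction for a fixed small $k\ge1$ remains open.

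## A Supplementary material for Section 3

### A.1 Notation and trigonometric facts

For $z=e^{i\theta}$ with $\theta\in[0,\pi]$, write

$$\rho=2\sin\frac\theta2,\qquad s=\rho^2,\qquad S(\theta)=\frac{\sin^2(d\theta/2)}{\sin^2(\theta/2)}.$$

Then $z^\tau(z-1)=i\rho e^{iT\theta}$. The *error filter* of a correction is

$$E(z)=\frac{K(z)-z^{-d}}{z-1}.$$

It has no poles in $|z|\ge1$, and we write $\|E\|_\infty$ for its maximum modulus on the unit circle. It maps the increments $v_t=w_{t+1}-w_t$ to the error $\tilde w_t-w_{t-d}$. For $K=1$, we have $|E|^2=S$.

Let $\mu=-S'/S=\cot(\theta/2)-d\cot(d\theta/2)$. Since $x\cot x$ decreases on $(0,\pi)$, we have $\mu\ge0$ on $(0,\pi/d]$. Hence

$$\bar S(\theta)=\max_{0\le\psi\le d\theta}\frac{\sin^2(\psi/2)}{\sin^2(\theta/2)}$$

is nonincreasing on $(0,\pi]$, because it equals $S$ up to $\pi/d$ and $4/s$ afterwards.

For $0<d\theta\le\pi/2$, we also have

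$$\mu\le d\tan(d\theta/4)\le d\sin d\theta,\qquad S\ge 8d^2/\pi^2.\tag{6}$$

The first bound uses $\cot(\theta/2)\le2/\theta\le d/\sin(d\theta/2)$. The second uses concavity of the sine on $[0,\pi/4]$.

**Lemma A.** *Let $C_j$ be the polynomial with $C_j(s)=\cos j\theta$. Fix $0<\theta_0\le\pi/(2T)$, and let $R_j$ be $C_j$ minus its tangent line at $s_0=s(\theta_0)$. Then, on $[0,4]$,*

$$0=R_0\le R_1\le\dots\le R_{\tau+1}.$$

*Proof.* We first show that $R_j\ge0$ whenever $j\theta_0\le\pi$. This is trivial for $j\le1$.

For $j\ge2$, the polynomial $C_j'$ has only real simple zeros, and the smallest is $s_*=s(\pi/j)\ge s_0$. By Rolle's theorem, $C_j''$ has no zero in $[0,s_*]$. Since $C_j'(0)<0=C_j'(s_*)$, the polynomial $C_j$ is convex there, so $R_j\ge0$ on $[0,s_*]$. The tangent has nonpositive slope and is at most $C_j(s_*)=-1$ at $s_*$. It therefore stays below $C_j$ on $[s_*,4]$ as well.

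Now let $0\le j\le\tau$, and put $\kappa=\sin((j+\frac12)\theta_0)/\sqrt{s_0}>0$. By the AM–GM inequality,

$$C_j-C_{j+1}=\rho\sin((j+\tfrac12)\theta)\le\frac{\kappa s}{2}+\frac{1-C_{2j+1}}{4\kappa},$$

with equality at $s_0$. Since $R_{2j+1}\ge0$, this remains true after replacing $C_{2j+1}$ by its tangent. We obtain an affine majorant of $C_j-C_{j+1}$ that touches it at the interior point $s_0$. This majorant must be the tangent, so $R_j-R_{j+1}\le0$. ∎

### A.2 A test for instability

**Lemma B.** *Suppose that $|z_0|=1$, $0<\lambda\le L$, and*

$$|z_0^\tau(z_0-1)+\alpha\lambda|\le\alpha\Delta\,|K(z_0)-z_0^{-d}|.$$

*Then $\alpha$, and every larger step size, violates (2) on a strongly convex planar quadratic with a fixed linear discrepancy.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $f(w)=\lambda|w|^2/2$ and $r_t(x,x')=\delta(x-x')$. By hypothesis, we can choose $\delta\in\mathbb C$ with $|\delta|\le\Delta$ so that $z_0$ is a zero of

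$$p(z)=z^\tau(z-1)+\alpha\lambda+\alpha\delta\,(1-z^dK(z)).\tag{7}$$

Let $w_0=0$, $\eta_0=1$, and $\eta_t=0$ for $t>0$. Then $\sum_tw_tz^{-t}=\alpha z^\tau/p(z)$ has a pole on the unit circle, so $\sum_t|\nabla f(w_t)|^2=\infty$. For a larger step size, scale $\lambda$ and $\delta$ down. ∎

**Triangular discrepancy.** When $\Delta>0$, the examples for strictly larger step sizes have $\lambda<L$ and $|\delta|<\Delta$. Any such example can be made triangular, as follows.

On $\mathbb C^n$, let $J$ be the upper shift matrix and take $r_t(x,x')=\frac n{n-1}\delta J(x-x')$. Each layer then depends only on the next layer's backward weights. Put

$$c=\lambda+z_0^\tau(z_0-1)/\alpha,\qquad e=n^{-1/2}(1,\dots,1)^\top,\qquad y=c\big(I-\tfrac n{n-1}J\big)e.$$

Then $e^*y=0$ and $|y|=|c|/\sqrt{n-1}$. Give $f$ the Hessian $\lambda I-ye^*-ey^*$. For large $n$, this instance is admissible and strongly convex.

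At $z_0$, the matrix version of (7) equals $\alpha[c(I-\frac n{n-1}J)-ye^*-ey^*]$, which annihilates $e$. Its inverse therefore has a pole at $z_0$, and (2) fails as before.

### A.3 A test for safety

**Lemma C.** *Let $0<a\le a_0$, $b\ge0$, $q\ge0$ and $\beta>q/(2a)$. Suppose that, for all $\theta\in[0,\pi]$,*

$$F:=(1+\beta s)\big(1-\beta a^2-b^2|E(e^{i\theta})|^2\big)-\big|e^{iT\theta}-q\cos(\theta/2)\big|^2\ge0.\tag{8}$$

*Then every $\alpha>0$ with $\alpha L<a$ and $\alpha\Delta\le b$ is safe.*

*Proof.* By rescaling, assume $\alpha=1$, $L<a$ and $\Delta\le b$. Fix $N\ge1$ and put $G=f(w_0)-f_*$. We write $\|\cdot\|$ for the $\ell_2(\mathbb Z)$ norm.

*Step 1: extend the trajectory.* Keep $w_t$ for $t\le N$. Set $g_t=\nabla f(w_t)$ for $-\tau\le t\le N$, and $g_t=0$ for $t<-\tau$. Let

$$\bar f(w)=f(w_N)+\langle g_N,w-w_N\rangle+\tfrac L2|w-w_N|^2,$$

so that $\bar f\ge f\ge f_*$. For $t\ge N$, redefine $w_{t+1}=w_t-g_{t-\tau}$ and set $g_{t+1}=\nabla\bar f(w_{t+1})$.

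Then $g_{t+1}=g_t-Lg_{t-\tau}$ for $t\ge N$. Since $0<L<a_0$, this sequence decays geometrically. So $g$ and the increments $v_t=w_{t+1}-w_t$ are square summable.

The sequence $e_t=v_t+g_{t-\tau}$ equals $\eta_t-r_t$ for $0\le t<N$ and vanishes otherwise. Truncating $\eta$ to the same range, we get

$$\|e\|\le b\|Ev\|+\|\eta\|.\tag{9}$$

*Step 2: use smoothness.* Let $h_t=f(w_t)$ for $t\le N$, and $h_t=\bar f(w_t)$ for $t\ge N$. For each $t\ge0$, the data at times $t$ and $t+1$ come from a single $L$-smooth function, which is also $a$-smooth. With $D_t=g_{t+1}-g_t$, this gives $|D_t|\le L|v_t|$ and

$$h_{t+1}-h_t\le\tfrac12\langle g_t+g_{t+1},v_t\rangle+\tfrac1{4a}\big(a^2|v_t|^2-|D_t|^2\big).$$

To obtain this inequality [14], compare the upper quadratic bound around $w_t$ with the lower quadratic bound around $w_{t+1}$, at the point $\frac12(w_t+w_{t+1})+D_t/(2a)$.

Multiply it by $2q$, and add $(\beta-\frac q{2a})(L^2|v_t|^2-|D_t|^2)\ge0$ to the right side. With $\varepsilon=(\beta-\frac q{2a})(a^2-L^2)>0$, the result is

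$$U_t:=q\langle g_t+g_{t+1},v_t\rangle+\beta(a^2|v_t|^2-|D_t|^2)\ge2q(h_{t+1}-h_t)+\varepsilon|v_t|^2.$$

For $t<0$, all $U_t$ vanish except $U_{-\tau-1}=-\beta|g_0|^2\ge-2\beta LG$. Since $h_t\ge f_*$, summing gives

$$\sum_{t\in\mathbb Z}U_t\ge\varepsilon\|v\|^2-2(q+\beta L)G.\tag{10}$$

*Step 3: pass to frequencies.* By Parseval's identity, $\|e\|^2-b^2\|Ev\|^2-\sum_tU_t$ is the average of $Q_z(\hat g(z),\hat v(z))$ over the unit circle, where

$$Q_z(g,v)=|v+z^{-\tau}g|^2-b^2|E|^2|v|^2-q\operatorname{Re}\langle(1+z)g,v\rangle-\beta(a^2|v|^2-s|g|^2).$$

Completing the square gives

$$(1+\beta s)\,Q_z(g,v)=\Big|(1+\beta s)g+\big(z^\tau-\tfrac q2(1+\bar z)\big)v\Big|^2+F|v|^2.\tag{11}$$

Since $F$ is even in $\theta$, (8) shows that $Q_z\ge0$ on the whole circle. Combining this with (9) and (10),

$$\varepsilon\|v\|^2\le2(q+\beta L)G+2b\|E\|_\infty\|v\|\|\eta\|+\|\eta\|^2.$$

Thus $\|v\|^2\le C'(G+\|\eta\|^2)$, with $C'$ independent of $N$ and of the instance. Finally, $\|g\|\le\|v\|+\|e\|$ and (9) give (2). ∎

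### A.4 Proof of Theorem 1

The radicand in (3) is negative near $0$ and nonnegative at $\pi/(2T)$. So the maximum is attained, at some $\theta_0$.

The lower bound in (4) follows from $\sin T\theta\le T\rho$ and $S\le d^2$. Evaluating (3) at the endpoint gives

$$1/\alpha^\star\ge L/a_0+\Delta\sqrt{S(\pi/(2T))}.\tag{12}$$

Together with (6) and $a_0\le\pi/(2T)$, this gives the upper bound in (4).

Put $a=\alpha^\star L$, $b=\alpha^\star\Delta$ and $\phi=T\theta$. Define

$$P(\theta)=|z^\tau(z-1)+a|^2-b^2sS=(\rho-a\sin\phi)^2-(b^2sS-a^2\cos^2\phi).$$

By (3), $P\ge0$ on $(0,\pi/(2T)]$. At $\theta_0$, we have $P=0$ and $\rho\ge a\sin\phi$. Lemma B with $\lambda=L$ now shows that no $\alpha\ge\alpha^\star$ is safe.

For the converse, it suffices to treat $\Delta>0$. Indeed, instances with $\Delta=0$ are admissible for every $\Delta>0$. As $\Delta\downarrow0$, the admissible set in (3) shrinks to the endpoint, so $\alpha^\star\to a_0/L$.

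Let $\Delta>0$, so that $a<a_0$ by (12). We will find $q$ and $\beta$ satisfying Lemma C.

*Step 1: the maximizer is interior.* Put $u=a/\rho$ and $\xi=\sin\phi-u$. Then

$$P/s=\cos^2\phi+\xi^2-b^2S,\qquad \frac{d}{d\theta}(P/s)=u\big(\xi\cot(\theta/2)-2T\cos\phi\big)+\mu b^2S.$$

If $\theta_0=\pi/(2T)$, then $\cos\phi=0$ and $\xi=1-a/a_0>0$ there. The derivative would be positive, making $P$ negative just to the left. So $\theta_0$ is interior, and at $\theta_0$,

$$b^2S=\cos^2\phi+\xi^2,\qquad u\big(2T\cos\phi-\xi\cot(\theta/2)\big)=\mu(\cos^2\phi+\xi^2).\tag{13}$$

*Step 2: choose the multipliers.* In this step, everything is evaluated at $\theta=\theta_0\le\pi/3$. Define

$$q=\frac{\cos\phi}{\cos(\theta/2)}>0,\qquad\beta=\frac{\xi}{a\rho}.$$

We claim that

$$\beta>\frac q{2a}\qquad\text{and}\qquad b^2d^2\le2q.\tag{14}$$

The first claim says that $\xi>\cos\phi\tan(\theta/2)$. Suppose it fails. Then

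$$u=\sin\phi-\xi\ge\frac{\sin\tau\theta}{\cos(\theta/2)}\ge\sin d\theta.$$

If $\xi\ge0$, then $\xi^2\le\cos^2\phi$. If $\xi<0$, then $|\xi|\le u$, and $u\sin\phi\le1$ gives $|\xi|\le\cos^2\phi/\sin\phi$. In either case, both $\xi^2$ and $\cos^2\phi$ are at most $u\cos^2\phi/\sin d\theta$.

By (6), the right side of the second equation in (13) is then at most $2ud\cos^2\phi<2u\tau\cos\phi$. Its left side is at least $u(2T-1)\cos\phi=2u\tau\cos\phi$. This contradiction proves the first claim.

For the second claim, $\mu\ge0$ and (13) give $0<\xi\le2T\tan(\theta/2)\cos\phi$. We have $4\tan^2(\theta/2)\le\frac32\theta^2$ for $\theta\le\pi/3$, and $\cos\phi\le e^{-\phi^2/2}$ for $\phi\le\pi/2$. Using (6),

$$b^2d^2\le\frac{\pi^2}8\Big(1+\frac32\phi^2\Big)e^{-\phi^2/2}\cos\phi\le\frac{3\pi^2}{8}e^{-2/3}\cos\phi<2\cos\phi\le2q.$$

The middle step maximizes $(1+\frac32\phi^2)e^{-\phi^2/2}$ at $\phi^2=4/3$, and the resulting constant is less than $1.91$.

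*Step 3: $F$ has a double zero.* Fix these $q$ and $\beta$, and let $\theta$ vary again. Direct substitution gives $Q_z(a,z-1)=P(\theta)$. So (11) reads

$$sF=(1+\beta s)P-\big|(1+\beta s)a-\rho\sin\phi+i(\rho\cos\phi-q\sin\theta)\big|^2.$$

By our choice of $q$ and $\beta$, the expression inside the modulus vanishes at $\theta_0$. Also $P(\theta_0)=P'(\theta_0)=0$. Hence $F$ and $dF/ds$ both vanish at $s_0=s(\theta_0)$.

*Step 4: $F$ is nonnegative.* In the notation of Lemma A,

$$S=d+2\sum_{j=1}^{d-1}(d-j)C_j,\qquad sS=2-2C_d,\qquad 2\cos(\theta/2)\cos T\theta=C_\tau+C_{\tau+1}.$$

Substitute these into (8), and subtract the tangent of $F$ at $s_0$, which is zero. All terms affine in $s$ cancel, leaving

$$F=q(R_\tau+R_{\tau+1})+2\beta b^2R_d-2b^2\sum_{j=1}^{d-1}(d-j)R_j.$$

By Lemma A and (14), $F\ge(2q-b^2d(d-1))R_\tau\ge0$. Lemma C shows that every $\alpha<\alpha^\star$ is safe. ∎

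### A.5 Proof of Theorem 2

The characteristic polynomial of the scalar model is (7) with $\delta=\Delta$, multiplied by $z-\gamma$ in the case of T2. Both polynomials are monic, and neither vanishes at $z=1$ when $\alpha>0$.

For small $\alpha>0$, one root is $1-\alpha\lambda+O(\alpha^2)$, and the others are near $0$ or $\gamma$. So both models are stable until a root first reaches the unit circle.

For T2, we have $K(e^{i\theta})=e^{-i\omega(\theta)}$, where

$$\omega(0)=0,\qquad \omega'(\theta)=\frac{1-\gamma^2}{|e^{i\theta}-\gamma|^2}\in(0,d],\qquad\omega'(0)=d.$$

In both models, a root $e^{i\theta}$ with $0<\theta\le\pi$ therefore satisfies

$$i\rho e^{iT\theta}+\alpha(\lambda+\Delta-\Delta e^{i\psi})=0.\tag{15}$$

Without correction, $\psi=d\theta$. With T2, $\psi=d\theta-\omega(\theta)\in[0,d\theta)$. Taking imaginary parts and comparing moduli in (15) gives

$$\alpha\Delta\sin\psi=\rho\cos T\theta,\qquad\frac1{\alpha^2}=\frac{\lambda^2}{s}+\Delta(\lambda+\Delta)\frac{\sin^2(\psi/2)}{\sin^2(\theta/2)}.\tag{16}$$

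**A crossing at $\alpha_1$.** On $(0,\pi/(2T))$, the ratio $\cos((T-d)\theta)/\cos T\theta$ increases strictly from $1$ to $\infty$. So $\theta_1$ exists and is unique.

The triple $(\alpha,\theta,\psi)=(\alpha_1,\theta_1,d\theta_1)$ solves (15). Indeed, the left side $Z$ satisfies $\operatorname{Im}Z=0$ and $\operatorname{Re}(e^{-iT\theta_1}Z)=0$, and $\cos T\theta_1\ne0$. This is the crossing used in [2].

The function $\ell(\theta)=\rho\cos T\theta/\sin d\theta$ decreases strictly on $(0,\pi/(2T))$, starting from the limit $1/d$. This is because

$$\frac{\ell'}{\ell}=\tfrac12\cot\tfrac\theta2-T\tan T\theta-d\cot d\theta\le\frac1\theta-\frac{2d}{\sin2d\theta}<0.$$

Hence $\alpha_1\Delta=\ell(\theta_1)<1/d$. The second equation in (16) gives $\alpha_1\lambda\le\rho(\theta_1)<a_0$.

**No earlier crossing.** Consider any solution of (15) with $\alpha>0$ and $0\le\psi\le d\theta$.

If $\theta\le\theta_1$, then $d\theta<\pi/2$. The first equation in (16) gives $\alpha\Delta\ge\ell(\theta)\ge\alpha_1\Delta$, strictly if $\psi<d\theta$.

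If $\theta>\theta_1$, the second equation and the monotonicity of $\bar S$ give

$$\alpha^{-2}\le\lambda^2/s+\Delta(\lambda+\Delta)\bar S(\theta)<\alpha_1^{-2}.$$

So the uncorrected model is stable on $(0,\alpha_1)$, and T2 is stable on $(0,\alpha_1]$. Stability is an open condition, which proves (b).

**No return to stability.** Without correction, a root on the unit circle satisfies $\alpha=A(z)$, where $A(z)=z^\tau(1-z)/(\lambda+\Delta-\Delta z^d)$. Since $\operatorname{Re}\frac{x}{1-x}>-\frac12$ for $|x|<1$, at such a root

$$\operatorname{Re}\frac{zA'(z)}{A(z)}=T+d\operatorname{Re}\frac{\Delta z^d}{\lambda+\Delta-\Delta z^d}>T-\frac d2>0.$$

The root is therefore simple, and its modulus increases strictly with $\alpha$. No root can re-enter the disk, which proves (a).

**General objectives.** Take $a,b,q,\beta$ from Appendix A.4. Let $F_1$ and $F_{\rm T2}$ denote (8) for the two corrections, so that $F_1\ge0$.

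For T2, we have $|E|^2=\sin^2(\psi/2)/\sin^2(\theta/2)$ and $E(1)=0$. Put $\theta_2=\pi/T<\pi/d$. On $[0,\theta_2]$ we have $|E|^2<S$, so $F_{\rm T2}>F_1\ge0$.

For $\theta>\theta_2$, we have $|E|^2\le\bar S(\theta)\le S(\theta_2)$. Let $B_2=1-\beta a^2-b^2S(\theta_2)$. Since $e^{iT\theta_2}=-1$, the inequality $F_1(\theta_2)\ge0$ says that

$$(1+\beta s(\theta_2))B_2\ge(1+q\cos(\theta_2/2))^2.$$

In particular $B_2>0$, and so

$$(1+\beta s)(1-\beta a^2-b^2|E|^2)>(1+\beta s(\theta_2))B_2\ge|e^{iT\theta}-q\cos(\theta/2)|^2.$$

Thus $F_{\rm T2}>0$ on all of $[0,\pi]$. Since also $a<a_0$, the hypotheses of Lemma C still hold after multiplying $a$ and $b$ by a factor slightly above $1$. This proves (c). ∎

### A.6 Proof of Theorem 3(a)

For $\alpha=a_0/L$, $\lambda=L$ and $z_0=e^{i\pi/(2T)}$, the left side in Lemma B is zero. So the threshold is at most $a_0/L$.

For the other bound, write

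$$E(z)=\sum_{j\ge1}E_jz^{-j}=\sum_{j=1}^dz^{-j}+\frac{K(z)-1}{z-1}.$$

The last term vanishes at infinity and has at most $k$ poles. Its coefficients therefore satisfy a linear recurrence of order at most $k$.

It follows that the Hankel matrix $(E_{i+j-1})_{i,j=1}^d$ equals $H+H'$, where $\operatorname{rank}H'\le k$ and $H_{ij}=\mathbf 1[i+j\le d+1]$. Up to the order of its columns, this matrix is a block of the convolution operator $E$. Hence $\|H+H'\|\le\|E\|_\infty$.

Reversing the rows of $H$ gives the lower triangular matrix of ones. Its inverse is the first-difference matrix $D$. The matrix $D^\top D$ is the negative second difference with boundary conditions $x_0=0$ and $x_{d+1}=x_d$. Its eigenvectors are $x_j=\sin\frac{(2l+1)\pi j}{2d+1}$, with eigenvalues $\sigma_l^2$, for $0\le l<d$.

So the $(k+1)$-th largest singular value of $H$ is $1/\sigma_k$. The Eckart–Young theorem gives $\|E\|_\infty\ge1/\sigma_k$.

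If $\alpha\Delta>\sigma_k$, there is therefore a point $z_0\neq1$ on the unit circle with $|z_0-1|<\alpha\Delta|K(z_0)-z_0^{-d}|$. Lemma B applies with any sufficiently small $\lambda>0$. ∎

### A.7 Proof of Theorem 3(b)

**Lemma D.** *For all sufficiently large $k$ and all $d>k$, there are a correction $K$ of degree at most $k$ and a number $\sigma\ge(1-O(\log^2k/k))\,\sigma_k$ such that, on the unit circle,*

$$|K(z)-z^{-d}|\le\frac{2x^2}{1+x^2}+\frac xk,\qquad\text{where }x=\frac{|z-1|}{\sigma}.$$

*The implied constant and the lower bound on $k$ are absolute.*

*Proof.* Put $n=\lceil\log_2k\rceil$ and $m=\lfloor k/2\rfloor-3n^2$, so that $1\le m<d/2$ for large $k$. Define

$$s_j=4\sin^2(\pi j/d),\qquad\sigma^2=(1-2^{-n})s_m,\qquad y(z)=\frac{2-z-z^{-1}}{\sigma^2}.$$

On the unit circle, $y=x^2$. We have $2m/d\le\sigma\le\min\{2,\,2\pi m/d\}$. Concavity of the sine gives $\sigma\ge(1-\frac1k)\frac{4m}{2k+1}\sigma_k$, which is the claimed bound on $\sigma$.

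*Step 1: expand the delay.* With $\zeta=e^{2\pi i/d}$, partial fractions give

$$\Phi:=\frac{z^d+1}{z^d-1}=\frac1d\sum_{j\bmod d}\Phi_j,\qquad\Phi_j=\frac12\Big(\frac{z+\zeta^j}{z-\zeta^j}+\frac{z+\zeta^{-j}}{z-\zeta^{-j}}\Big)=\frac{z-z^{-1}}{s_j-\sigma^2y}.$$

Each $\Phi_j$ has real coefficients and has positive real part on $|z|>1$.

For the *tail* indices $m\le j\le d-m$, put $\nu_j=1/(ds_j)$ and $u_j=\sigma^2/s_j\in(0,1-2^{-n}]$. The tail contributes $(z-z^{-1})\sum_j\nu_j/(1-u_jy)$ to $\Phi$. Since $s_j\ge16j^2/d^2$ for $j\le d/2$,

$$\sum_j\nu_j\le\frac d8\sum_{j\ge m}\frac1{j^2}\le\frac d{4m}\le\frac2\sigma.$$

*Step 2: compress the tail.* Group the tail indices according to which interval $I_l=(1-2^{-l},1-2^{-l-1}]$, $0\le l<n$, contains $u_j$.

By Carathéodory's theorem, a nonnegative combination of vectors in $\mathbb R^{3n}$ equals a nonnegative combination of at most $3n$ of them. So each group has weights $\nu_j'\ge0$, at most $3n$ of them nonzero, with $\sum\nu_j'u_j^p=\sum\nu_ju_j^p$ for $0\le p<3n$. Define

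$$\Psi=\frac1d\sum_{|j|<m}\Phi_j+\sum_{j=m}^{d-m}\nu_j's_j\Phi_j.$$

This function has degree at most $2m-1+6n^2\le k-1$.

For $u\in I_l$, $c=1-2^{-l}$ and $y\in[-1,1]$, we have

$$\frac1{1-uy}=\sum_{p\ge0}\frac{y^p(u-c)^p}{(1-cy)^{p+1}}.$$

The $p$-th term has modulus at most $2^{l-p}$. So the terms with $p\ge3n$ total at most $4^{-n}\le k^{-2}$. The earlier terms contribute equally under $\nu$ and $\nu'$, and these weights have the same total mass. Hence, away from poles,

$$|\Psi-\Phi|\le\frac{4|z-z^{-1}|}{\sigma k^2}\qquad\text{whenever }y(z)\in[-1,1].$$

*Step 3: return to the delay.* Let $B=(\Psi-1)/(\Psi+1)$. It has degree at most $k-1$. It satisfies $|B|\le1$ on $|z|\ge1$, including at infinity. Also $B(1)=1$, because $\Psi$ has a pole at $1$.

We have $z^{-d}=(\Phi-1)/(\Phi+1)$, and the map $X\mapsto(X-1)/(X+1)$ is $2$-Lipschitz on the closed right half-plane. Therefore, using continuity at the poles,

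$$|B(z)-z^{-d}|\le\frac{8|z-z^{-1}|}{\sigma k^2}\qquad\text{if }|z|\ge1\text{ and }y(z)\in[-1,1].\tag{17}$$

On the arc of the unit circle where $x\le1$, the right side is at most $16x/k^2$.

Let $z_*>1$ solve $y(z_*)=-1$, and put $\kappa=B(z_*)\in\mathbb R$. We have $z_*-z_*^{-1}=\sigma\sqrt{4+\sigma^2}\le3\sigma$. From $(z_*-1)^2=\sigma^2z_*$, we also get $z_*\ge1+\sigma\ge e^{\sigma/2}\ge e^{m/d}$. So (17) gives

$$|\kappa|\le24/k^2+e^{-m}.$$

*Step 4: suppress the band edge.* Define

$$K=B-\frac{2y}{1+y}(B-\kappa)=\frac{1-y}{1+y}B+\frac{2y}{1+y}\kappa.$$

The only poles of $2y/(1+y)$ are simple poles at $z_*$ and $1/z_*$. The first is cancelled by $B-\kappa$. Since also $K(1)=1$, the function $K$ is a correction of degree at most $k$.

On the unit circle,

$$|K-z^{-d}|\le\Big|\frac{1-x^2}{1+x^2}B-z^{-d}\Big|+x|\kappa|.$$

For $x\le1$, the first term is at most $\frac{2x^2}{1+x^2}+16x/k^2$. For $x\ge1$, it is at most $\frac{x^2-1}{1+x^2}+1=\frac{2x^2}{1+x^2}$. Finally, $40/k^2+e^{-m}\le1/k$ for large $k$. ∎

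We now apply Lemma C to this correction. Take $k\ge160$ large enough that $\sigma\ge ka_0$, which (5) permits. Put

$$h=\frac1k,\quad\varepsilon=80h,\quad a=(1-\varepsilon)a_0,\quad b=(1-\varepsilon)\sigma,\quad\beta=\frac h{a_0^2},\quad q=\frac h{Ta_0}.$$

Since $Ta_0\ge1$, we have $q\le h$. Since $\varepsilon\le\frac12$ and $T>1$, we have $\beta>q/(2a)$.

Write $Y=s/a_0^2$ and $M=b^2|E|^2$. Lemma D gives $\sigma|E|\le\frac{2x}{1+x^2}+h$, and $x\le h\sqrt Y$. Hence

$$M\le h^2(2\sqrt Y+1)^2,\qquad M\le(1-\varepsilon)^2(1+h)^2\le1-\varepsilon.$$

Let $c=\cos(\theta/2)\cos T\theta=\frac12(C_\tau+C_{\tau+1})$. Its tangent at $s=a_0^2$ is $\frac T{2a_0}(a_0^2-s)$. By Lemma A with $\theta_0=\pi/(2T)$, it follows that $2qc\ge h(1-Y)$. We also have $2qc\ge-2h$. Expanding (8),

$$F\ge hY+2qc-(1+hY)\big(h(1-\varepsilon)+M\big)-h^2.$$

If $Y\le6$, then $M\le36h^2$ and $1+hY\le2$. The first bound on $2qc$ gives

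$$F\ge h\varepsilon-6h^2-72h^2-h^2>0.$$

If $Y\ge6$, then $M\le6h^2Y$. The second bound on $2qc$ gives

$$F\ge h\big[Y(1-M-8h)-3\big].$$

When $M\le\frac14$, the bracket is nonnegative because $1-M-8h\ge\frac12$. When $M>\frac14$, we have $Y>1/(24h^2)$ and $1-M-8h\ge72h$, so the bracket is again nonnegative.

By Lemma C, every $\alpha<(1-80/k)\min\{a_0/L,\ \sigma/\Delta\}$ is safe. The bound on $\sigma$ in Lemma D completes the proof. ∎
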